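# Agreement-Table Filters: Clean Sample Selection under Unknown Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wrong labels harm training, so it is useful to select samples with a guaranteed false selection rate (FSR). The Knockoffs-SPR theorem of Wang, Fu and Sun addresses this problem by treating the wrong labels of a sample as interchangeable. We prove finite-sample FSR control for every number of classes $c\ge2$ when the noise is asymmetric and its transition matrix is unknown. No clean data, anchor points or linear model are needed, and the classifier may be arbitrarily inaccurate. The filter uses the table of predicted against annotated labels, and its guarantee is a determinant. For symmetric noise, we raise the threshold constant of Knockoffs-SPR by a factor of $2c$ and show that the new constant is optimal. A simultaneous version allows cross-fitting and class-specific thresholds. Lower bounds for all procedures show that, on the standard benchmark with noise rate $\eta$, the smallest attainable FSR level under an unknown transition matrix is $\frac{\eta^2}{2(c-1)}(1+O(\eta))$ as $\eta\to0$, uniformly in $c$. Our method attains this level, including the leading constant.

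## 1 Introduction

Large training sets usually contain wrong labels. A common remedy is to train on the samples whose labels look reliable. The true labels remain hidden, which raises a basic question: *how pure can a selected set be certified to be, using the noisy labels alone?*

**Preliminary.** Wang, Fu and Sun [1] formalize purity by the FSR, the expected fraction of wrong labels among the selected samples. Their method, Knockoffs-SPR, fits a linear model on one half of the data. On the other half, it compares each label with a permuted label through a signed statistic $W_j$. It selects $\{j:-t\le W_j<0\}$ for the largest $t$ such that

$$\frac{1+\#\{j:0<W_j\le t\}}{\#\{j:-t\le W_j<0\}\vee1}\le\frac{c-2}{2c}\,q,\tag{1}$$

and then exchanges the halves. Their main theorem [1, Thm. 2] asserts that $\mathrm{FSR}\le q$.

This result has three limitations. First, its proof assumes that a wrong label and a wrong permuted label are equally likely to win, which asymmetric noise violates. Second, the constant in (1) vanishes for $c=2$, and its refinement in [1] involves an unknown quantity $\kappa$. Third, the proof needs a bound on the sign probabilities conditional on $|W_j|$, but derives only a marginal bound. For one-hot labels the conclusion can fail (Proposition 1), so we change the procedure as well as the analysis.

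**Agreement-table filters.** Let $N_{kl}$ count the samples under consideration that have predicted class $k$ and annotated label $l$. We discard samples until the table passes a test, and then select those on the diagonal. For two classes the test is

$$\frac{(1+N_{12})(1+N_{21})}{N_{11}N_{22}}\le q.\tag{2}$$

It controls the FSR without any knowledge of the two flip rates, provided their sum is below one. For more classes, a determinant takes the place of the odds ratio.

**Contributions.**

- **Methodologically**, we give a filter that never estimates the transition matrix.
- **Theoretically**, we prove finite-sample FSR control, and even control of the expected error of the worst class (Theorem 2).
- **Algorithmically**, we allow any number of pieces and class-specific thresholds without dividing the level among them (Theorem 4).
- **Information-theoretically**, we prove lower bounds for all procedures, which the filters match exactly or to leading order (Theorem 5).

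**Extensions.** Relative to [1, Thm. 2], we cover asymmetric noise, handle $c=2$ without $\kappa$, and drop the regression model. Under symmetric noise, the constant $\frac{c-2}{2c}$ becomes $c-2$. When the true label is a most likely label, this holds without splitting the data (Corollary 3).

**Logistics.** Section 2 sets up the problem. Section 3 presents the filter and the main theorem, and Section 4 extends it to the full training set. Section 5 reviews related work, Section 6 gives the optimality results, and Section 7 concludes. The main proofs are in the appendix.

## 2 Clean Sample Selection

### 2.1 Problem Setup

Sample $i\in[n]$ has an input $x_i$, a hidden true label $y_i^*\in[c]$ and an observed label $y_i\in[c]$. Our guarantees hold conditionally on all the pairs $(x_i,y_i^*)$, which are arbitrary. The observed labels are independent, with $p_i(l)=\mathbb P(y_i=l)$. For a selected set $\hat{\mathcal C}$, define

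$$\mathrm{FSP}=\frac{\#\{i\in\hat{\mathcal C}:y_i\ne y_i^*\}}{|\hat{\mathcal C}|\vee1},\qquad \mathrm{FSR}=\mathbb E[\mathrm{FSP}].$$

Let $\mathrm{FSP}_k$ be the same proportion among the selected samples with label $k$. Then

$$\mathrm{FSP}\le\max_k\mathrm{FSP}_k\le1-\prod_k(1-\mathrm{FSP}_k).\tag{3}$$

We work under either of two conditions.

**C1, Bounded wrong labels.** For a known $\theta\in(0,1)$, we have $p_i(l)\le\theta$ whenever $l\ne y_i^*$.

We call the noise *symmetric* if $p_i(l)=\eta_i/(c-1)$ for $l\ne y_i^*$, with unknown rates $\eta_i\in[0,1]$. This makes wrong labels interchangeable, as the proof in [1] requires. For $c\ge3$, symmetric noise satisfies C1 with $\theta=1/(c-1)$. For $c\ge2$, it satisfies C1 with $\theta=1/c$ if all $\eta_i\le1-1/c$.

**C2, Unknown transition matrix.** We have $p_i(l)=\omega_{il}T_{y_i^*l}$, where $T$ is an unknown stochastic matrix. The unknown weights satisfy $0<\omega_{ik}\le\Gamma\omega_{il}$ for all $i,k,l$ and a known $\Gamma\ge1$. Moreover,

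$$T_{kk}>0\ \text{ for all }k,\qquad\prod_kT_{\sigma(k)k}\le\prod_kT_{kk}\ \text{ for all permutations }\sigma.\tag{4}$$

The case $\Gamma=1$ is the usual class-conditional noise, and larger $\Gamma$ allows dependence on the instance. Condition (4) fixes the names of the classes. Every invertible $T$ satisfies it after the true classes are renamed. A matrix with positive diagonal satisfies it if each diagonal entry is largest in its row, or if each is largest in its column. Some such convention is necessary, since a permutation applied to all labels cannot be detected.

**Notation.** We write $\rho(B)$ for the spectral radius, $\circ$ for the entrywise product, and $e_{kl}$ for a matrix unit. Matrix inequalities are entrywise. For $B\ge0$ with zero diagonal, set

$$\Phi(B)=\begin{cases}\det(I-B),&\rho(B)<1,\\0,&\text{otherwise.}\end{cases}$$

Throughout, $0<q<1$.

### 2.2 Selection by Residual Size

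With the group-lasso penalty, the statistic of [1] is $W_j=Z_j\,\mathrm{sign}(Z_j-\tilde Z_j)$. Here $Z_j$ and $\tilde Z_j$ are the distances from the fitted score vector to the one-hot label and to its random permutation. The Gaussian model of [1] cannot hold literally for one-hot labels. The next example has centered errors and symmetric noise.

**Proposition 1.** *Let $c\ge3$ and $x_i\equiv1$. Let the $y_i^*$ be i.i.d. uniform, with symmetric noise of constant rate $\eta$. Fit least squares on any half of the first subset, such as the half retained in [1], and apply (1) to the second subset. For every fixed $q$, the FSR tends to $\eta$ along sample sizes for which the size of the retained half is not a multiple of $c$.*

*Proof.* The fitted vector $s$ consists of the retained label frequencies, so it is not constant. With probability tending to one it is not one-hot, since every label has limiting frequency $1/c<1/2$. Now $Z_j^2=1-2s_{y_j}+\|s\|^2$, so the labels maximizing $s$ attain the smallest possible residual $t_0>0$. No sample has $0<W_j\le t_0$.

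The pair consisting of a label and its permutation is uniform over distinct pairs and independent of $s$. Hence the number of samples with $W_j=-t_0$ diverges in probability, and the selection is nonempty with probability tending to one. Given all observed and permuted labels, each label is wrong with probability $\eta$. Thus $\mathrm{FSR}=\eta\,\mathbb P(\hat{\mathcal C}\ne\emptyset)\to\eta$. The same holds for the union over both subsets. ∎

A small residual reveals the sign of $W_j$. We therefore order the samples without looking at their individual labels.

## 3 Controlled Clean Sample Selection

### 3.1 The Agreement-Table Filter

Partition the indices, independently of the labels, into a pilot set $\mathcal D_1$ and a selection set $\mathcal D_2$. The pilot may be small, or empty if a predictor is already available.

**Step i): Candidates.** Use all inputs and the pilot labels to give each $i\in\mathcal D_2$ a candidate class $a_i$. Any learner is allowed. Under C2, also fix a matrix $b\ge0$ with zero diagonal and $\Phi(b)\ge1-q$. The default has all off-diagonal entries equal to the solution $\beta\in(0,\frac1{c-1})$ of

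$$(1+\beta)^{c-1}\bigl(1-(c-1)\beta\bigr)=1-q.$$

**Step ii): Removal.** Start from $\mathcal A_0=\mathcal D_2$. At time $t$, compute

$$N_{kl}=\#\{i\in\mathcal A_t:a_i=k,\ y_i=l\},\qquad R=\sum_kN_{kk}.$$

The *summary* is $R$ under C1 and the whole table $N$ under C2. If the stopping rule fails, remove one sample and reveal its label. The choice of sample may depend on the inputs, the pilot labels, the revealed labels and the summaries so far. In particular, a network may be retrained after each removal to find the least reliable remaining candidate. The candidates themselves stay fixed.

**Step iii): Stopping.** Let $\tau$ be the first time at which the applicable rule holds.

- **Rule I**, under C1: $R\ge1$ and
$$\frac{1+|\mathcal A_t|-R}{R}\le\frac{1-\theta}{\theta}\,q.$$
- **Rule II**, under C2: every $N_{kk}\ge1$, and there are $w_1,\dots,w_c>0$ with
$$\Gamma\,\frac{1+N_{kl}}{N_{kk}}\le b_{kl}\frac{w_k}{w_l}\qquad\text{for all }k\ne l.$$

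If the rule never holds, stop when $\mathcal A_t$ is empty. Return $\hat{\mathcal C}=\{i\in\mathcal A_\tau:y_i=a_i\}$.

Rule II is a linear feasibility problem in $\log w$. For $c=2$ and $\Gamma=1$, the default $b$ gives exactly (2).

### 3.2 Statistical Analysis of the Filter

**Exchanging labels.** Take $\Gamma=1$, and suppose two selected samples have labels $k\ne l$ but the same true class. Exchanging their labels leaves the probability of the data unchanged, whatever $T$ is. The exchange moves one sample to cell $(k,l)$ and the other to cell $(l,k)$. Thus $N_{kl}N_{lk}$ serves as a negative control for the number of such pairs.

**The determinant.** Pick one selected sample of each label. If any of them is mislabeled, then either two share a true class, or the true classes permute the labels along a cycle. Each of these events is controlled by a cycle product of the table. A local-lemma recursion combines the cycle products into $\det(I-B)$.

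**Adaptive stopping.** For each cell we use the probability ratio between the observed table and the table with one count moved. These ratios are supermartingales. A removal affects only one row, and $\Phi$ is convex in each row separately, so the determinant bound survives optional stopping.

### 3.3 FSR Control of the Filter

**Theorem 2 (FSR control).** *For every $n$, every $c\ge2$, and every choice of learner and removal strategy:*

1. *Under C1, Rule I gives $\mathrm{FSR}\le q$.*
2. *Under C2, Rule II gives*
$$\mathbb E\Bigl[1-\prod_{k=1}^c(1-\mathrm{FSP}_k)\Bigr]\le q.\tag{5}$$
*In particular, $\mathrm{FSR}\le\mathbb E[\max_k\mathrm{FSP}_k]\le q$.*

The proof is in Appendix A. For symmetric noise and $c\ge3$, the threshold of Rule I is $(c-2)q$, which is $2c$ times the threshold in (1). Running the filter on both halves at level $q/2$, as in [1], still gains a factor of $c$.

Part 1 applies the optional-stopping principle of [2, 3], and we claim no new probabilistic inequality there. Part 2 is the main new result.

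## 4 Learning with the Full Training Set

### 4.1 Selection without Data Splitting

Under symmetric noise, knockoff labels can replace the pilot. Fix $1\le d\le c-1$. Independently for each sample, draw $d$ distinct labels uniformly from $[c]\setminus\{y_i\}$. Let $\mathcal K_i$ be the unordered set consisting of these labels and $y_i$.

**Corollary 3.** *Suppose the noise is symmetric with all $\eta_i\le1-1/c$. Take $\mathcal A_0=[n]$, and let the candidates and removals also depend on all the sets $\mathcal K_i$. Then Rule I with right-hand side $dq$ gives $\mathrm{FSR}\le q$.*

*Proof.* Given the sets, the labels are independent, and $y_i$ has law $p_i(l)/\sum_{m\in\mathcal K_i}p_i(m)$ on $\mathcal K_i$. Every term in the denominator is at least $\eta_i/(c-1)$. So C1 holds conditionally with $\theta=1/(d+1)$, and Theorem 2 applies. ∎

With $d=c-2$, the threshold is $(c-2)q$, and every sample is available for both training and selection.

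### 4.2 Many Pieces and Class-Specific Thresholds

The implementation in [1] uses many pieces and a separate threshold for each class. We now give a guarantee for such choices.

Partition $[n]$ into $K$ pieces, independently of the labels. For each piece, compute candidates and an ordering from all inputs and the labels outside that piece. Grouping by piece and candidate gives $cK$ ordered lists. Call $\mathcal A$ *admissible* if it is a union of one prefix, possibly empty, from each list. Define $N$ and $R$ from $\mathcal A$ as before, and let

$$V=\#\{i\in\mathcal A:y_i=a_i\ne y_i^*\},\qquad L=\log\frac{(c+1)n}{\delta},\qquad0<\delta<q.$$

Under C1, set

$$\hat V=\Bigl[\sqrt{\tfrac{\theta}{1-\theta}}\bigl(\sqrt{|\mathcal A|-R}+\sqrt{cKL}\bigr)+\sqrt{cKL}\Bigr]^2.$$

Under C2, set

$$g_{kk}=\bigl(\sqrt{N_{kk}}-\sqrt{KL}\bigr)_+^2,\qquad g_{kl}=\Gamma\bigl(\sqrt{N_{kl}}+\sqrt{KL}\bigr)^2\quad(k\ne l).$$

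Let $\hat B$ have zero diagonal and off-diagonal entries $g_{kl}/g_{kk}$. Put $\hat h_k=[(I-\hat B)^{-1}]_{kk}/g_{kk}$ and

$$\hat V=\Bigl[\Bigl(\sum_{k<l}g_{kl}g_{lk}\max(\hat h_k,\hat h_l)\Bigr)^{1/2}+\sqrt{cKL}\Bigr]^2.\tag{6}$$

If some $g_{kk}=0$ or $\rho(\hat B)\ge1$, set $\hat V=\infty$. Given the table, evaluating (6) takes $O(c^3)$ operations.

**Theorem 4 (Simultaneous control).** *Under the respective condition, with probability at least $1-\delta$, we have $V\le\hat V$ for all admissible sets simultaneously.*

*Consequently, choose any admissible $\mathcal A$ with $\hat V\le(q-\delta)R$, using all the data, or else take $\mathcal A=\emptyset$. Then $\hat{\mathcal C}=\{i\in\mathcal A:y_i=a_i\}$ satisfies $\mathbb P(\mathrm{FSP}>q-\delta)\le\delta$ and $\mathrm{FSR}\le q$.*

The proof is in Appendix B. The number of pieces enters only through the terms $KL$, which are $o(n)$ for fixed $K$ and $\delta=1/n$.

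## 5 Related Work

### 5.1 Learning with Noisy Labels

The closest work is Knockoffs-SPR [1], from which we take the FSR criterion and the use of knockoff labels. Confident learning [4] prunes data using a table of predicted against given labels. The determinant of such a table serves as a robust loss in [5]. Neither gives finite-sample FSR control.

Two recent papers study the related problem of selecting unlabeled test points with noisy calibration labels. Yu, Wei and Jing [6] obtain asymptotic control using weights that depend on the clean class probabilities. Leclerc and Seiler [7] obtain finite-sample bounds for binary symmetric flips, in terms of bounds on the flip rates.

### 5.2 Transition Matrices

Noisy data do not in general identify $T$. Scott, Blanchard and Handy [8] analyze this ambiguity for two classes, and our lower bounds exploit the same phenomenon. De Juan et al. [9] estimate $T$ with finite-sample guarantees, up to a bias that depends on the unobserved purity of the best selection region. Our bounds are computable from the data and hold whether or not $T$ is identifiable.

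### 5.3 Knockoffs and the Local Lemma

The additive one and optional stopping come from Barber and Candès [2]. Masking and interactive removal come from AdaPT [3]. Multiple decoys are studied in [10], and simultaneous bounds on false discovery proportions in [11]. These methods calibrate against a known null distribution or known null odds, which C2 does not supply. The induction in Lemma 8 is Shearer's [12]; see also [13]. We apply it to cycle events in a matrix factorization.

## 6 Evaluation on Synthetic Label Noise

Our evaluation is analytical. Let $P_\eta$, for $0<\eta<1/2$, be the following law of i.i.d. observed pairs. The input $x$ is uniform on $[c]$. The label equals $x$ with probability $1-\eta$ and is otherwise uniform on the remaining classes. This is what one observes with perfect features and symmetric noise. Put

$$r=\frac{\eta}{(c-1)(1-\eta)},\qquad B_\eta=r(\mathbf 1\mathbf 1^\top-I).$$

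**Theorem 5 (Smallest attainable levels).** *Consider the following three cases.*

| Case | Noise class | Guarantee | $\underline q$ | $\overline q$ |
|---|---|---|---|---|
| (a) | Symmetric, $c\ge3$ | $\mathrm{FSR}\le q$ | $\frac{\eta}{(c-2)(1-\eta)}$ | $\frac{\eta}{(c-2)(1-\eta)}$ |
| (b) | C2, $\Gamma=1$ | $\mathrm{FSR}\le q$ | $\frac{\eta^2}{2(c-1)(1-\eta)}$ | $\frac{\eta^2}{2(c-1)(1-2\eta)}$ |
| (c) | C2, $\Gamma=1$ | Inequality (5) | $1-\det(I+B_\eta)$ | $1-\det(I-B_\eta)$ |

1. *For every $n$, any procedure that meets the guarantee throughout the noise class succeeds under $P_\eta$ with probability at most $q/\underline q$. Success means selecting at least one sample in (a) and (b), and at least one sample of every label in (c).*
2. *If $q>\overline q$, our filter with $a_i=x_i$ and no pilot selects exactly $\{i:y_i=x_i\}$ with probability tending to one. We use Rule I in (a), Theorem 4 in (b), and Rule II in (c).*

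The proof is in Appendix C.

**Sharpness.** Case (a) is exact, so the constant $c-2$ cannot be increased. In case (b), the two bounds differ by the factor $(1-\eta)/(1-2\eta)$ for every $c$. In case (c), both equal $\eta^2/(1-\eta)^2$ when $c=2$, so (2) is exactly optimal for guarantee (5). For any fixed $c$, their ratio tends to one as $\eta\to0$.

**An example.** Take $c=10$ and $\eta=0.2$. The smallest level is $3.125\%$ in case (a), and lies between $0.27\%$ and $0.38\%$ in case (b).

**Asymmetric noise.** Suppose $\Gamma=1$, the candidates are correct, every class has positive limiting frequency, and every $T_{kk}>1/2$. Suppose also that $T_{kl}T_{lk}=0$ for $k\ne l$, as with one-directional pair flips. For $\mathcal A=[n]$, fixed $K$ and $\delta=1/n$, the limit of $\hat B$ has row sums below one, and (6) gives $\hat V/R\to0$. All clean samples can then be selected at any fixed level $q>0$, with probability tending to one.

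## 7 Conclusion

The table of predicted against annotated labels suffices for finite-sample FSR control under an unknown transition matrix. On the benchmark law, the attainable level is quadratic in the noise rate, and we determine its leading constant. Under symmetric noise with sample-dependent rates, we determine the level exactly.

Three limitations remain. The rules for C2 select only when the normalized off-diagonal table has spectral radius below one, which means $\eta<1/2$ on the benchmark. A candidate must not be trained on the label it is tested against, except through the masks of Corollary 3. The factor $(1-\eta)/(1-2\eta)$ in Theorem 5(b) is not closed.

## Appendix A: FSR Control Theorem

Condition on the pilot labels and on any independent randomness used by the algorithm. The candidates and $b$ are then fixed. Continue the removals after $\tau$ in a fixed order.

The summary has the form $S_t=\sum_{i\in\mathcal A_t}\xi_i(y_i)$. Here $\xi_i(l)=\mathbb 1\{l=a_i\}$ for Rule I, and $\xi_i(l)=e_{a_il}$ for Rule II. Let $\mathcal F_t$ be generated by $S_0$ and the first $t$ removed indices and labels. Then $\tau$ is a bounded stopping time. For a fixed set $\mathcal A$, write

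$$P_{\mathcal A}(s)=\mathbb P\Bigl(\sum_{i\in\mathcal A}\xi_i(y_i)=s\Bigr).$$

**Lemma 6.** *Given $\mathcal F_t$, the labels in $\mathcal A_t$ follow their product law conditioned on having summary $S_t$. For every fixed shift $\Delta$, the process*

$$E_t=\frac{P_{\mathcal A_t}(S_t+\Delta)}{P_{\mathcal A_t}(S_t)}$$

*is a nonnegative supermartingale with $\mathbb E E_0\le1$.*

*Proof.* The removed indices are determined by $S_0$ and the previously revealed labels. An atom of $\mathcal F_t$ therefore specifies exactly the labels of a fixed set of indices and the summary of its complement. This proves the first claim.

Let $\mathcal A=\mathcal A_t$, and let $i$ be the next index removed. Given $\mathcal F_t$, its label is $l$ with probability $p_i(l)P_{\mathcal A\setminus i}(S_t-\xi_i(l))/P_{\mathcal A}(S_t)$. Summing over the labels of positive conditional probability gives

$$\mathbb E[E_{t+1}\mid\mathcal F_t]\le\sum_{l}\frac{p_i(l)P_{\mathcal A\setminus i}(S_t+\Delta-\xi_i(l))}{P_{\mathcal A}(S_t)}=E_t.$$

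Finally, $\mathbb EE_0\le\sum_sP_{\mathcal A_0}(s+\Delta)=1$. ∎

We use a standard fact [14, Ch. 6]. For $B\ge0$, the following are equivalent: $\rho(B)<1$; all principal minors of $I-B$ are positive; all leading principal minors of $I-B$ are positive.

**Lemma 7.** *The function $\Phi$ is nonincreasing in each entry, takes values in $[0,1]$, and is convex in each row when the other rows are fixed. It is unchanged by $B_{kl}\mapsto B_{kl}w_k/w_l$ for positive $w$.*

*Proof.* Fix all rows except row $k$. Let $B'$ be $B$ with row and column $k$ deleted. If $\rho(B')\ge1$, then $\Phi(B)=0$ for every choice of row $k$. Otherwise, order $k$ last and apply the fact above to get $\Phi(B)=\max\{\det(I-B),0\}$. Here

$$\det(I-B)=\det(I-B')\bigl(1-B_{k,-k}(I-B')^{-1}B_{-k,k}\bigr).$$

This is affine and nonincreasing in row $k$, since $(I-B')^{-1}\ge0$. Convexity and monotonicity follow, and $\Phi\le\Phi(0)=1$. The last claim is invariance under similarity. ∎

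In the next lemma, $M_{kj}$ plays the role of the mass with candidate $k$ and true class $j$.

**Lemma 8.** *Let $M\ge0$ be a $c\times c$ matrix, let $T\ge0$ satisfy (4), and suppose $Q=MT$ has positive diagonal. Put $C_k=M_{kk}T_{kk}$. Let $B$ have zero diagonal and off-diagonal entries $Q_{kl}/Q_{kk}$. Then*

$$\prod_k\frac{C_k}{Q_{kk}}\ge\Phi(B).\tag{7}$$

*If $\rho(B)<1$ and $h_k=[(I-B)^{-1}]_{kk}/Q_{kk}$, then also*

$$\sum_{k\ne l}M_{kl}T_{lk}\le\sum_{k<l}Q_{kl}Q_{lk}\max(h_k,h_l).\tag{8}$$

*Proof.* We may assume $\rho(B)<1$. Take independent variables $J_1,\dots,J_c$ with $\mathbb P(J_k=j)=M_{kj}T_{jk}/Q_{kk}$.

A *cycle* $\gamma$ is a cyclic permutation of a subset of $[c]$ with at least two elements. We also write $\gamma$ for that subset. Put $O_\gamma=\prod_{k\in\gamma}B_{k\gamma(k)}$. For each cycle we define an event $\mathcal E_\gamma$ that depends only on $(J_k)_{k\in\gamma}$ and has probability at most $O_\gamma$.

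If $|\gamma|\ge3$, let $\mathcal E_\gamma=\{J_k=\gamma(k)\text{ for all }k\in\gamma\}$. Applying (4) to $\gamma$, extended by the identity, gives

$$\mathbb P(\mathcal E_\gamma)=\prod_{k\in\gamma}\frac{M_{k\gamma(k)}T_{\gamma(k)k}}{Q_{kk}}\le\prod_{k\in\gamma}\frac{M_{k\gamma(k)}T_{\gamma(k)\gamma(k)}}{Q_{kk}}\le O_\gamma.$$

If $\gamma=\{k,l\}$, let $\mathcal E_\gamma$ be the event that $J_k=J_l$ or $(J_k,J_l)=(l,k)$. Every value $(j,j')$ in this event satisfies $T_{jk}T_{j'l}\le T_{jl}T_{j'k}$. This is an equality when $j=j'$, and follows from (4) in the remaining case. Hence

$$\mathbb P(\mathcal E_\gamma)\le\sum_{j,j'}\frac{M_{kj}T_{jl}\,M_{lj'}T_{j'k}}{Q_{kk}Q_{ll}}=O_\gamma.$$

For $S\subseteq[c]$, let $G(S)$ be the probability that no $\mathcal E_\gamma$ with $\gamma\subseteq S$ occurs. Let $D(S)>0$ be the principal minor of $I-B$ on $S$, with $D(\emptyset)=1$. For $k\in S$,

$$G(S)\ge G(S\setminus k)-\sum_{\gamma:\,k\in\gamma\subseteq S}O_\gamma\,G(S\setminus\gamma),$$

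$$D(S)=D(S\setminus k)-\sum_{\gamma:\,k\in\gamma\subseteq S}O_\gamma\,D(S\setminus\gamma).$$

The first line is a union bound, using that $\mathcal E_\gamma$ is independent of the variables indexed by $S\setminus\gamma$. The second groups the terms of the determinant by the cycle containing $k$.

We claim that $u(S)=G(S)/D(S)$ is nondecreasing under inclusion. By induction on $|S|$, we have $u(S\setminus\gamma)\le u(S\setminus k)$ in each term above. The two displays then give $G(S)\ge u(S\setminus k)D(S)$, which proves the claim.

No event occurs exactly when $k\mapsto J_k$ is injective and has no cycle of length at least two, that is, when it is the identity. So $G([c])=\prod_kC_k/Q_{kk}$, and $u([c])\ge u(\emptyset)=1$ proves (7).

Next, $G([c]\setminus k)\ge\prod_{l\ne k}C_l/Q_{ll}>0$. Therefore

$$\frac{C_k}{Q_{kk}}\ge\frac{G([c])}{G([c]\setminus k)}\ge\frac{D([c])}{D([c]\setminus k)}=\frac1{[(I-B)^{-1}]_{kk}},$$

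which says $C_k\ge1/h_k$. For $k\ne l$, keeping two terms in the expansion of $Q_{kl}Q_{lk}$ gives

$$Q_{kl}Q_{lk}\ge C_l\,M_{kl}T_{lk}+C_k\,M_{lk}T_{kl}\ge\frac{M_{kl}T_{lk}+M_{lk}T_{kl}}{\max(h_k,h_l)}.$$

Summing over $k<l$ proves (8). ∎

### A.1 Proof of Theorem 2

Write $\mathcal A=\mathcal A_\tau$, and let $R$ and $N$ take their values at time $\tau$.

**Part 1.** Apply Lemma 6 with $\Delta=-1$. If $a_i\ne y_i^*$, then $p_i(a_i)\le\frac\theta{1-\theta}(1-p_i(a_i))$. The conditional expected number of false selections is therefore

$$\sum_{i\in\mathcal A:\,a_i\ne y_i^*}\frac{p_i(a_i)P_{\mathcal A\setminus i}(R-1)}{P_{\mathcal A}(R)}\le\frac\theta{1-\theta}\sum_{i\in\mathcal A}\frac{(1-p_i(a_i))P_{\mathcal A\setminus i}(R-1)}{P_{\mathcal A}(R)}.$$

An outcome with $R-1$ agreements has $|\mathcal A|-R+1$ disagreements, so the last sum equals $(1+|\mathcal A|-R)E_\tau$. If Rule I holds, this gives $\mathbb E[\mathrm{FSP}\mid\mathcal F_\tau]\le qE_\tau$. Otherwise $\mathrm{FSP}=0$. Optional stopping gives $\mathrm{FSR}\le q$.

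**Part 2.** For $k\ne l$, let $E_t^{kl}$ be the process of Lemma 6 with $\Delta=e_{kl}-e_{kk}$. Collect these into a matrix $\mathbf E_t$ with zero diagonal.

*Optional stopping.* For any fixed set of samples, the probability of a table factorizes over its rows. Thus row $k$ of $\mathbf E_t$ depends only on the active samples with candidate $k$ and their label counts. It follows that the rows of $\mathbf E_0$ are independent. It also follows that the step from $t$ to $t+1$ changes just one row, whose index is $\mathcal F_t$-measurable.

By Jensen's inequality in that row and Lemmas 6 and 7,

$$\mathbb E[\Phi(b\circ\mathbf E_{t+1})\mid\mathcal F_t]\ge\Phi\bigl(b\circ\mathbb E[\mathbf E_{t+1}\mid\mathcal F_t]\bigr)\ge\Phi(b\circ\mathbf E_t).$$

Apply optional stopping, and then Jensen's inequality to each independent row of $\mathbf E_0$ in turn. This gives

$$\mathbb E\,\Phi(b\circ\mathbf E_\tau)\ge\mathbb E\,\Phi(b\circ\mathbf E_0)\ge\Phi(b\circ\mathbb E\mathbf E_0)\ge\Phi(b)\ge1-q.\tag{9}$$

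*Factorization at the stopping time.* Suppose Rule II holds at $\tau$. For $i\in\mathcal A$ with $a_i=k$, put

$$m_i=\frac{P_{\mathcal A\setminus i}(N-e_{kk})}{P_{\mathcal A}(N)},\qquad\text{so that}\qquad\mathbb P(y_i=k\mid\mathcal F_\tau)=p_i(k)m_i.$$

For every table $v$, counting the samples in cell $(k,l)$ gives

$$\sum_{i\in\mathcal A:\,a_i=k}p_i(l)P_{\mathcal A\setminus i}(v-e_{kl})=v_{kl}P_{\mathcal A}(v).$$

Take $v=N-e_{kk}+e_{kl}$, first with $l=k$ and then with $l\ne k$. We obtain

$$\sum_{i\in\mathcal A:\,a_i=k}p_i(k)m_i=N_{kk},\qquad\sum_{i\in\mathcal A:\,a_i=k}p_i(l)m_i=(1+N_{kl})E^{kl}_\tau.$$

Define $M_{kj}=\sum_{i\in\mathcal A:\,a_i=k,\,y_i^*=j}\omega_{ik}m_i$ and $Q=MT$. By C2,

$$Q_{kk}=N_{kk},\qquad Q_{kl}\le\Gamma(1+N_{kl})E_\tau^{kl}\quad(k\ne l).$$

Rule II now shows that the matrix $B$ of Lemma 8 satisfies $B_{kl}\le b_{kl}E_\tau^{kl}w_k/w_l$. Also, $C_k=M_{kk}T_{kk}$ is the conditional expected number of clean selected samples with label $k$.

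By Lemma 6, the groups of samples with different candidates are independent given $\mathcal F_\tau$. Hence (7) and Lemma 7 give

$$\mathbb E\Bigl[\prod_k(1-\mathrm{FSP}_k)\Bigm|\mathcal F_\tau\Bigr]=\prod_k\frac{C_k}{Q_{kk}}\ge\Phi(B)\ge\Phi(b\circ\mathbf E_\tau).$$

If Rule II never holds, the left side equals one, so it is again at least $\Phi(b\circ\mathbf E_\tau)$. Taking expectations and using (9) proves (5). The remaining claim follows from (3). ∎

## Appendix B: Simultaneous Control Theorem

Let $S$ be a sum of independent Bernoulli variables with mean $\mu$. Chernoff's inequality bounds the upper tail at $s\ge\mu$, and the lower tail at $s\le\mu$, by $\exp\{-(s\log(s/\mu)-s+\mu)\}$. Since $s\log(s/\mu)-s+\mu\ge(\sqrt s-\sqrt\mu)^2$, each of

$$\sqrt S\le\sqrt\mu+\sqrt L,\qquad\sqrt\mu\le\sqrt S+\sqrt L\tag{10}$$

fails with probability at most $e^{-L}$. If one of these inequalities holds for each of $m$ pairs $(S,\mu)$, Minkowski's inequality gives it for their sums, with $mL$ in place of $L$.

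### B.1 Proof of Theorem 4

Fix a piece and condition on the labels outside it. Its lists are then fixed, and their total number of nonempty prefixes is the size of the piece. For each prefix, apply the first inequality in (10) to the number of false agreements.

- Under C1, also apply the second inequality to the number of disagreements.
- Under C2, also apply the first inequality to the number of agreements, and the second to each of the other $c-1$ label counts.

A union bound over all pieces shows that these inequalities hold together with probability at least $1-(c+1)ne^{-L}=1-\delta$. This needs no independence between the fitted predictors.

On this event, take any admissible $\mathcal A$ and put

$$\nu=\sum_{i\in\mathcal A:\,a_i\ne y_i^*}p_i(a_i),\qquad\mu_{kl}=\sum_{i\in\mathcal A:\,a_i=k}p_i(l).$$

Summing over the $cK$ prefixes gives $\sqrt V\le\sqrt\nu+\sqrt{cKL}$.

Under C1,

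$$\nu\le\frac\theta{1-\theta}\sum_{i\in\mathcal A}(1-p_i(a_i))\le\frac\theta{1-\theta}\bigl(\sqrt{|\mathcal A|-R}+\sqrt{cKL}\bigr)^2,$$

so $V\le\hat V$.

Under C2, assume $\hat V<\infty$. Define $M_{kj}=\sum_{i\in\mathcal A:\,a_i=k,\,y_i^*=j}\omega_{ik}$ and $Q=MT$. Each row involves $K$ prefixes, so

$$Q_{kk}=\mu_{kk}\ge g_{kk}>0,\qquad Q_{kl}\le\Gamma\mu_{kl}\le g_{kl}\quad(k\ne l).$$

Thus $B\le\hat B$ and $\rho(B)<1$. The Neumann series gives $h_k\le\hat h_k$. Since $\nu=\sum_{k\ne l}M_{kl}T_{lk}$, inequality (8) gives $V\le\hat V$.

For the chosen set, $\mathrm{FSP}\le q-\delta$ on this event and $\mathrm{FSP}\le1$ otherwise. Hence $\mathrm{FSR}\le q$. ∎

## Appendix C: Smallest Attainable Levels

### C.1 Proof of Theorem 5, Part 1

We construct models in the noise class whose observed law is $P_\eta$. A guarantee that holds conditionally on the hidden quantities also holds after averaging over them. If, given the observed data, every label is wrong with probability at least $\underline q$, then

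$$q\ge\mathrm{FSR}\ge\underline q\,\mathbb P(\hat{\mathcal C}\ne\emptyset).\tag{11}$$

**Case (a).** Let $\alpha=\eta(c-1)/(c-2)<1$. Independently for each sample, draw $x_i$ uniformly. With probability $1-\alpha$, set $y_i^*=x_i$ and $\eta_i=0$. Otherwise, draw $y_i^*$ uniformly from $[c]\setminus\{x_i\}$ and set $\eta_i=1$.

Each label $l\ne x_i$ then has probability $\alpha(c-2)/(c-1)^2=\eta/(c-1)$, so the observed law is $P_\eta$. A label different from $x_i$ is always wrong. A label equal to $x_i$ is wrong with probability $\frac{\alpha}{(c-1)(1-\eta)}=\underline q$. Now apply (11).

**A triangular model.** The probability table of $P_\eta$ is $\frac{1-\eta}{c}H$, where $H=I+B_\eta$. For $j\in[c]$, put

$$r_j=\frac{r(1-r)}{1+(j-2)r},\qquad d_j=1-r+r_j.$$

Then $r_1=r$ and $r_{j+1}=r_j-r_j^2/d_j$. Let $v_j$ have entries $0$ before position $j$, $d_j$ at position $j$, and $r_j$ after position $j$. Telescoping gives

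$$H=\sum_j\frac{v_jv_j^\top}{d_j},\qquad\text{and hence}\qquad\det H=\prod_jd_j.$$

Draw i.i.d. triples from

$$\mathbb P(y^*=j,\ x=k,\ y=l)=\frac{1-\eta}{c}\cdot\frac{v_j(k)v_j(l)}{d_j}.$$

The observed law is $P_\eta$. The noise is class-conditional with $T_{jl}=v_j(l)/\|v_j\|_1$. This matrix is triangular with positive diagonal, so it satisfies (4).

Given $(x,y)=(k,l)$, the label is clean with probability $v_l(k)/H_{kl}$. This equals $0$ for $k<l$, $d_l$ for $k=l$, and $r_l/r$ for $k>l$. Since $d_l-r_l/r=(1-r)(1-r_l/r)\ge0$, every sample with label $l$ is wrong with conditional probability at least

$$1-d_l=\frac{(l-1)r^2}{1+(l-2)r}\ge(1-\eta)(l-1)r^2.\tag{12}$$

The last step uses $1+(c-1)r=1/(1-\eta)$.

**Case (b).** Apply one uniformly random permutation of $[c]$ to all coordinates of all triples. Each permuted model satisfies C2 and has observed law $P_\eta$, so the permutation is independent of the observed data. Averaging (12) over it shows that every label is wrong with conditional probability at least $(1-\eta)(c-1)r^2/2=\underline q$. Now apply (11).

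**Case (c).** Use the unpermuted model. The true labels are independent given the observed data. Whenever $\hat{\mathcal C}$ contains every label, the conditional expectation of $\prod_l(1-\mathrm{FSP}_l)$ is therefore at most $\prod_ld_l=\det(I+B_\eta)$. So (5) implies $q\ge\underline q\,\mathbb P(\text{success})$. ∎

### C.2 Proof of Theorem 5, Part 2

For $\mathcal A=[n]$, the law of large numbers gives $N/n\to\frac{1-\eta}{c}H$. It suffices to show that this set passes the test with probability tending to one.

In case (a), the left side of Rule I tends to $\eta/(1-\eta)$, which is less than $(c-2)q$.

In case (b), take $K=1$ and $\delta=1/n$, and choose $\mathcal A=[n]$ whenever it passes. Then $\hat B\to B_\eta$, whose spectral radius is $z=(c-1)r=\eta/(1-\eta)<1$. The Schur complement formula and $r\le z$ give

$$\frac1{[(I-B_\eta)^{-1}]_{kk}}=1-\frac{zr}{1-z+r}\ge1-z^2.$$

Consequently, (6) yields

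$$\frac{\hat V}{R}\to\frac{(c-1)r^2}{2}\,[(I-B_\eta)^{-1}]_{11}\le\frac{z^2}{2(c-1)(1-z^2)}=\frac{\eta^2}{2(c-1)(1-2\eta)}<q.$$

In case (c), the default matrix has $\Phi(b)=1-q<\Phi(B_\eta)$, so $\beta>r$ by monotonicity. Every ratio $(1+N_{kl})/N_{kk}$ with $k\ne l$ tends to $r$. Rule II therefore holds with $w_k\equiv1$, with probability tending to one. ∎
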